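\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\minmax}{\operatorname{minmax}}
\newcommand{\maxmin}{\operatorname{maxmin}}

\begin{document}

\begin{frontmatter}
\title{The delayed IMP game: What a $\Sigma^0_1$ pursuer can win when the
results arrive late}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Iterated Matching Pennies (IMP) game of Brand and Dowe, a recursively
enumerable pursuer can win all but finitely many rounds against every
recursively enumerable evader. We ask what remains of this advantage if the
pursuer hears the result of each round late. By reducing the game to a
combinatorial one, we obtain the following answers.
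(1) With a delay of $d$ rounds, the share of the rounds that the pursuer can
guarantee is exactly $1/(\lfloor d/2\rfloor+1)$, and a Nash equilibrium exists
if and only if $d\le 1$.
(2) With an unbounded concave delay, it can guarantee asymptotically two wins
per delay period, and no more.
(3) If the result of round $t$ is $t^\beta$ rounds late, this law holds
precisely until $\beta$ reaches the square of the golden ratio. Beyond that
point the optimal rate is a staircase through the $k$-bonacci constants.
(4) With no feedback, it can guarantee $\log_2\log_2 N+O(1)$ of the first $N$
rounds, and no more.

The same statements hold for $\Sigma^0_i$ players, for every $i>0$.
\end{abstract}

\begin{keyword}
matching pennies \sep recursively enumerable \sep delayed feedback
\sep pursuit and evasion \sep adversarial learning \sep mistake bound
\sep Nash equilibrium
\end{keyword}
\end{frontmatter}

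\section{Introduction}

This paper concerns adversarial learning under three kinds of delay: constant,
growing and infinite.

The setting is the IMP game of Brand and Dowe \cite{BD}. In each round two
Turing machines are shown who won the earlier rounds, and each produces a bit:
$1$ if it accepts, and $0$ if it rejects or runs forever. The \emph{pursuer}
wins the round if the bits agree, and the \emph{evader} wins it otherwise.
Brand and Dowe prove that one pursuer beats every evader in all but finitely
many rounds \cite[Theorem~3]{BD}. Their theorem on learning $\Pi^0_1$
\cite[Theorem~4]{BD}, read with the roles exchanged, says that a pursuer who is
never shown the results cannot guarantee any positive share of the rounds.
So the game changes hands somewhere between immediate feedback and none.
We ask where.

Take a constant delay first. Let $\Sigma^0_1[d]$ be the recursively enumerable
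(R.E.) strategies that ignore the latest $d$ results. Payoffs are measured as
the evader's share of the rounds. Thus $\minmax$ is the share to which the
pursuer can hold the evader, and $\maxmin$ is the share that the evader can
secure, in both cases with mixed strategies.

\begin{thm}\label{T:main}
For every integer $d\ge 0$,
\[
\minmax\left(\Sigma^0_1[d],\Sigma^0_1\right)=1-\frac{1}{\lfloor d/2\rfloor+1}
\qquad\text{and}\qquad
\maxmin\left(\Sigma^0_1[d],\Sigma^0_1\right)=0.
\]
The game has a Nash equilibrium if and only if $d\le 1$.
\end{thm}

For $d=0,1,2,\ldots$ the pursuer's guaranteed share is therefore
$1,1,\frac12,\frac12,\frac13,\frac13,\ldots$. One round of delay costs nothing,
and a second costs half of the game.

Next, let the delay grow, so that the result of round $t$ is $d(t)$ rounds
late. The guaranteed share is then zero, and we count wins instead. Call the
stretch from a round to the arrival of its result a \emph{delay period}.
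Theorem~\ref{T:main} suggests that a long period is worth two wins. We prove
this for all unbounded concave delays. For $d(t)=\lfloor t^\beta\rfloor$ with
$\beta>1$ we determine the number of wins asymptotically, and find that the law
survives exactly when $\beta\le(3+\sqrt5)/2$.

Finally, let the delay be infinite. The pursuer can still force
$\log_2\log_2N-O(1)$ wins in $N$ rounds, and this is optimal up to the additive
constant. As a consequence, $\log_2\log_2 N+O(1)$ is the number of errors with
which the hardest $\Pi^0_1$ language can be learned.

All of these results rest on one principle. A delayed pursuer can make one
guess per round at the results it has not seen, and win whenever the guess is
right. It can guarantee nothing more, however it uses its ability not to halt.

Section~\ref{S:setup} defines the game and reviews earlier work.
Section~\ref{S:guess} makes the principle precise and proves it.
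Sections~\ref{S:constant}, \ref{S:growing} and~\ref{S:infinite} solve the
resulting combinatorial problem for the three kinds of delay.

\section{Matching Pennies with delay}\label{S:setup}

We recall the game from \cite{BD}. The pursuer (Player ``$=$'') chooses a
language $P\subseteq\{0,1\}^*$ and the evader (Player ``$\ne$'') chooses a
language $E\subseteq\{0,1\}^*$. The history $\Delta_0$ is the empty word. The
result $\delta_n$ of round $n$ is $1$ if $\Delta_{n-1}$ lies in exactly one of
$P$ and $E$, and is $0$ otherwise. Then $\Delta_n=\Delta_{n-1}\delta_n$. We call
$\delta_1\delta_2\ldots$ the \emph{play}.

Let $W(N)$ be the number of zeros in $\Delta_N$, which is the number of the
pursuer's wins. The evader's payoff $S$ is the average of the $\liminf$ and the
$\limsup$ of $1-W(N)/N$. If the players choose from the collections $\Sigma_=$
and $\Sigma_{\ne}$, then
\[
\minmax(\Sigma_=,\Sigma_{\ne})=\inf_{\mu}\sup_{\nu}\mathbb{E}[S],\qquad
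\maxmin(\Sigma_=,\Sigma_{\ne})=\sup_{\nu}\inf_{\mu}\mathbb{E}[S],
\]
where $\mu$ and $\nu$ range over all distributions on $\Sigma_=$ and
$\Sigma_{\ne}$, respectively. A Nash equilibrium can exist only if these two
numbers agree.

\begin{defi}
A (finite) \textbf{delay} is a computable nondecreasing function $d$ from the
nonnegative integers to themselves. The result of round $t$ is \textbf{visible}
from round
\[
F(t)=t+1+d(t)
\]
onwards. Let $s(n)$ be the number of $t\ge1$ with $F(t)\le n$. We also allow
the infinite delay $d=\infty$, for which $s(n)=0$.

For a word $\sigma$ of length $n-1$, let $\sigma^-$ be its prefix of length
$s(n)$. The \textbf{view} of $\sigma$ is the pair $(n,\sigma^-)$. We write
$\Sigma^0_1[d]$ for the collection of R.E.\ languages in which the membership
of a word depends only on its view.
\end{defi}

So $\Sigma^0_1[0]=\Sigma^0_1$, and $\Sigma^0_1[\infty]$ is the collection of
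nonadaptive R.E.\ strategies of \cite{BD}. For a finite delay, $F$ is strictly
increasing, $s(F(t))=t$ and $s(n)\to\infty$. From now on, a pursuer is a member
of $\Sigma^0_1[d]$ and an evader is a member of $\Sigma^0_1$.

\begin{defi}\label{D:guarantee}
Let $g(N)$ be an asymptotic expression, such as $N/2+O(1)$. We say that the
pursuer's \textbf{guarantee} is $g(N)$ if both of the following hold.
\begin{enumerate}
\item[(i)] There is one pursuer that achieves $W(N)\ge g(N)$ against every
evader.
\item[(ii)] For every finite set of pursuers, there is one evader that achieves
$W(N)\le g(N)$ against each of them.
\end{enumerate}
The error terms may depend on the two players.
\end{defi}

There are only countably many pursuers, so a mixed strategy puts all but
$\epsilon$ of its weight on a finite set. Part (ii) therefore also holds
against any mixed strategy, with probability at least $1-\epsilon$.

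Throughout, $\log$ is to base $2$, a word counts as a prefix and an extension
of itself, and $L_0,L_1,\ldots$ is an effective enumeration of the R.E.\
languages.

Information lags are an old subject in game theory. Scarf and Shapley \cite{SS}
studied games in which moves are disclosed after a fixed time, and the
bomber--battleship problem is the classical pursuit game of this kind (see
Ferguson \cite{Ferguson}). Weinberger and Ordentlich \cite{WO} treat delayed
prediction of individual sequences. These works do not concern non-halting
machines, and in the classical pursuit games the evader hides by making fresh
random choices. Our evaders are deterministic, and the pursuer can simulate
them exactly. Gossner, Hern\'andez and Neyman \cite{GHN} study a cooperative
form of matching pennies in which some rounds are given up in order to transmit
information, a trade-off that our evader also faces.

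The closest earlier work is \cite{BD} itself, which covers $d=0$ and, at the
level of densities, $d=\infty$. We know of no earlier results on the delays in
between. We take two ideas from that paper. The first is to try the possible
opponents in turn, which goes back to Gold \cite{Gold}. The second is that a
machine can use the result of a round to record whether a computation halted.
Brand and Dowe combine this with a binary search for the number of halting
computations, a device familiar from the theory of bounded queries \cite{BGGO}.
We use a depth-first search instead, in the manner of the usual approximation
to the leftmost path of a $\Pi^0_1$ class.

\section{Guessing the history}\label{S:guess}

A pursuer that knows the evader's program still needs the evader's input in
order to copy it. It can try one candidate input for each view.

\begin{defi}
A \textbf{guess set} is a set $G$ of words, called guesses, no two of which have
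the same view. A word or an infinite sequence \textbf{breaks} the guess $\gamma$
if it has $\gamma1$ as a prefix. It \textbf{respects} $G$ if it breaks no member
of $G$.
\end{defi}

The evader will aim to confine its losses to prescribed places.

\begin{defi}
A \textbf{schedule} consists of a computable increasing sequence of disjoint
finite intervals of rounds, called \textbf{windows}, and an integer, called the
\textbf{allowance}. A word or sequence \textbf{obeys} the schedule after $n_0$
if its zeros in positions beyond $n_0$ all lie in windows, and no window
contains more of them than the allowance.

The schedule is \textbf{safe} if for every word $\sigma$ there is an
$n_0\ge|\sigma|$ with this property: for every guess set $G$ whose words all
have length at least $n_0$, some infinite extension of $\sigma$ respects $G$ and
obeys the schedule after $n_0$.
\end{defi}

Safety is a combinatorial condition. The extension may be chosen with full
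knowledge of $G$, and need not be computable. Nevertheless, an R.E.\ evader can
realise it.

\begin{thm}\label{T:reduction}
\begin{enumerate}
\item[(a)] Let the delay be finite and let $G$ be a decidable guess set. There
is a pursuer whose play against any evader breaks only finitely many guesses of
$G$.
\item[(b)] Let the delay be finite or infinite, and fix a safe schedule. For
every finite set of pursuers, there is an evader whose play against each of them
obeys the schedule after some round.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Define a computable hypothesis number $h$ on words. It is $0$ on the empty
word, and
\[
h(\sigma b)=
\begin{cases}
h(\sigma)+1&\text{if $\sigma\in G$, $b=1$ and $h(\sigma^-)=h(\sigma)$,}\\
h(\sigma)&\text{otherwise.}
\end{cases}
\]
Let $\tau\in P$ if there is a $\gamma\in G$ with the same view as $\tau$ such
that $\gamma\in L_{h(\gamma^-)}$. Then $P\in\Sigma^0_1[d]$. Since $G$ is a guess
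set, a word $\gamma\in G$ lies in $P$ if and only if it lies in
$L_{h(\gamma^-)}$.

Suppose $E=L_e$. Along the play, $h$ cannot step from $e$ to $e+1$. Such a step
would need a history $\sigma\in G$ with $h(\sigma^-)=e$ to be followed by a $1$,
but $P$ and $E$ agree on such a $\sigma$. So $h$ is eventually constant along
the play. As $s(n)\to\infty$, all long histories $\sigma$ of the play have
$h(\sigma^-)=h(\sigma)$. A guess broken at such a history would increase $h$,
so only finitely many are broken.

(b) We first deal with one pursuer $P$, starting from a given history $\sigma$.
Take $n_0$ as in the definition of safety. The words with a given view form a
finite class, all of one length. Let $C_1,C_2,\ldots$ be a computable list that
contains, exactly once, each class that is included in $P$ and has words of
length at least $n_0$. All other entries of the list are empty.

Algorithm~\ref{A:evader} enumerates a set $E_\sigma$ of extensions of $\sigma$.
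It performs a depth-first search, with current position $\pi$, and builds a set
$G$ as it goes. At any moment, a word is \emph{bad} if it fails to obey the
schedule after $n_0$ or breaks a guess now in $G$. Bad words stay bad, their
extensions are bad, and $\sigma$ is never bad.

\begin{algorithm}
\caption{Enumerating the evader's language from the history $\sigma$ onwards}
\label{A:evader}
\begin{algorithmic}[1]
\State $\pi\gets\sigma$; $G\gets\emptyset$;
$P'\gets\{\tau\in P:|\tau|<n_0\}$ \Comment A hard-coded finite set.
\For{$i=1,2,\ldots$}
\State $P'\gets P'\cup C_i$
\If{a proper prefix $\gamma$ of $\pi$ lies in $C_i$}
\State Add $\gamma$ to $G$ and enumerate $\gamma$ into $E_\sigma$.
\label{Step:guess}
\EndIf
\If{$\pi$ is not bad}
\State $b(\pi)\gets 1$ if $\pi\in P'$, and $b(\pi)\gets0$ otherwise.
\State Call $\pi b(\pi)$ the first child of $\pi$, and the other child the
second.
\State $\pi\gets\pi b(\pi)$
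\Else
\State $\tau\gets$ the shortest bad prefix of $\pi$; discard $\tau$.
\While{$\tau\ne\sigma$ and $\tau$ is a second child}
\State $\tau\gets$ the parent of $\tau$; discard $\tau$.
\EndWhile
\State If $\tau=\sigma$, stop.
\State Enumerate the parent of $\tau$ into $E_\sigma$.\label{Step:switch}
\State $\pi\gets$ the sibling of $\tau$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Each class is listed at most once and contains at most one prefix of $\pi$.
Hence the final set $G$ is a guess set, with words of length at least $n_0$.

A word is discarded only if it is bad or both of its children have been
discarded. By induction, no discarded word has an infinite extension that
respects the final $G$ and obeys the schedule after $n_0$. By safety, $\sigma$
is never discarded, and the algorithm runs forever.

As in any depth-first search, $\pi$ takes each value at most once, and a prefix
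of $\pi$ ceases to be one exactly when it or one of its own prefixes is
discarded. Call an extension of $\sigma$ \emph{permanent} if it is a prefix of
$\pi$ from some time on. The word $\sigma$ is permanent, and a permanent word is
never bad. Every permanent word $\rho$ has a permanent child. Indeed, if its
first child is discarded then the search moves to the second, and discarding the
second would discard $\rho$. The permanent words therefore form an infinite
sequence that respects $G$ and obeys the schedule after $n_0$.

We claim that this sequence is the play of $P$ against $E_\sigma$ from $\sigma$
onwards. Let $\rho$ be permanent.
\begin{itemize}
\item Suppose $\rho\in G$. Then $\rho\in P\cap E_\sigma$, so the next result is
$0$. The permanent child is $\rho0$, because $\rho1$ becomes bad.
\item Suppose $\rho\notin G$. Then $\rho$ did not enter $P'$ after $b(\rho)$ was
set, since Step~\ref{Step:guess} would have applied. So $b(\rho)$ is the
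pursuer's true bit at $\rho$. Also, $\rho$ can enter $E_\sigma$ only at
Step~\ref{Step:switch}, and does so exactly if its first child is discarded.
The next result is therefore $b(\rho)$ if the first child is permanent, and
$1-b(\rho)$ if the second is.
\end{itemize}
This proves the claim.

Now let $P_1,\ldots,P_k$ be pursuers, and suppose by induction that $E$ succeeds
against $P_1,\ldots,P_{k-1}$. (For $k=1$ take $E=\emptyset$.) If its play
against $P_k$ coincides with one of the earlier plays, we are done. Otherwise,
that play has a prefix $\sigma$ which none of the earlier plays has. On the
extensions of $\sigma$, replace $E$ by the set $E_\sigma$ constructed for $P_k$.
The new language is R.E. The earlier plays are unchanged, and the play against
$P_k$ still reaches $\sigma$, after which it behaves as required.
\end{proof}

For $d=0$, the set of all words is a guess set, and part (a) becomes
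\cite[Theorem~3]{BD}.

\section{Constant delay}\label{S:constant}

Our pursuers will set deadlines. After each win, the pursuer names a round by
which it must win again, and guesses that it loses every round before that one.

\begin{defi}
A \textbf{deadline rule} marks \textbf{events} $0=t_0<t_1<\cdots$ along any
binary sequence, as follows. From $\Delta_{t_m}$ it computes a deadline
$D_m>t_m$. The event $t_{m+1}$ is the first round after $t_m$ whose result is
$0$, or is $D_m$ if that comes earlier. The guess made at $t_m$ is
$\Delta_{t_m}1^{D_m-t_m-1}$.
\end{defi}

The set of all guesses that a rule makes, over all sequences, is decidable: it
contains $\gamma$ if and only if the deadline set at the last event of $\gamma$
is $|\gamma|+1$. An event with result $1$ is a broken guess. So if the guesses
form a guess set, Theorem~\ref{T:reduction}(a) provides a pursuer that wins at
all but finitely many events.

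The simplest rule is $D_m=F(t_m)$, which waits until the last event is visible.
It earns one win per delay period. To earn two, the pursuer must often set a
deadline at which the last event is still invisible. It can afford this if
different positions of that event receive different deadlines. We assign these
in reverse order, giving the earliest deadline to the latest position. Put
$D_0=F(0)$, $A_m=\max\{F(t_m),D_m+1\}$ and
\begin{equation}\label{Eq:rule}
D_{m+1}=
\begin{cases}
\min\{F(t_{m+1}),\;A_m+D_m-t_{m+1}\}&\text{if }\delta_{t_{m+1}}=0,\\
F(t_{m+1})&\text{if }\delta_{t_{m+1}}=1.
\end{cases}
\end{equation}
This is a deadline rule, because $A_m+D_m-t_{m+1}\ge A_m>D_m\ge t_{m+1}$.

\begin{lemma}\label{L:rule}
For every finite delay, the guesses of rule \eqref{Eq:rule} form a guess set.
\end{lemma}

\begin{proof}
Let $\gamma$ be the guess made at $t_m$, and let $(n,\rho)$ be its view, so that
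$n=D_m$. Let $t$ be the last event in $\rho$, and let $D$ and $A$ be the numbers
that the rule attaches to that event. These three depend only on $\rho$.

If $n=F(t_m)$, then $|\rho|=t_m=t$. In this case $n=D<A$, and $\gamma$ is $\rho$
followed by ones.

Otherwise $m\ge1$, $\delta_{t_m}=0$ and $n=A_{m-1}+D_{m-1}-t_m$. Hence
\[
F(t_{m-1})\le A_{m-1}\le n<F(t_m),
\]
which gives $t_{m-1}\le|\rho|<t_m$ and $t=t_{m-1}$. In this case $n\ge A$, and
$\gamma$ is $\rho$ followed by ones, except for a single zero in position
$A+D-n$.

Comparing $n$ with $A$ tells the two cases apart. So the view determines
$\gamma$.
\end{proof}

We measure the progress of the rule by a potential. Let $\eta_m=A_m-F(t_m)$.
Since $D_m\le F(t_m)$, we have $\eta_m=1$ if $D_m=F(t_m)$ and $\eta_m=0$
otherwise. Put
\[
U_m=t_m+D_m+\eta_m,\qquad\text{so that}\qquad t_m+t_{m+1}\le U_m.
\]
If $\delta_{t_{m+1}}=0$, then \eqref{Eq:rule} gives
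$t_{m+1}+D_{m+1}\le A_m+D_m=U_m+d(t_m)+1$. Thus
\begin{equation}\label{Eq:potential}
U_{m+1}\le U_m+d(t_m)+1+\eta_{m+1}\qquad\text{whenever }\delta_{t_{m+1}}=0.
\end{equation}
If $\eta_{m+1}=0$, then necessarily $\delta_{t_{m+1}}=0$, and
\eqref{Eq:potential} holds with equality.

\begin{lemma}\label{L:constant}
Let $d$ be constant and let $K=\lfloor d/2\rfloor+1$. The pursuer's guarantee is
$N/K+O(1)$.
\end{lemma}

\begin{proof}
Since $\Sigma^0_1[2K-1]\subseteq\Sigma^0_1[2K-2]$, it suffices to prove part (i)
of Definition~\ref{D:guarantee} for $d=2K-1$, and part (ii) for $d=2K-2$.

\emph{The pursuer.} Let $d=2K-1$ and use rule \eqref{Eq:rule}. If $\eta_m=1$,
then $U_m=2t_m+d+2$ is odd. If $\eta_m=0$, then $m\ge1$ and $U_m=U_{m-1}+2K$. So
every $U_m$ is odd.

Against any evader, \eqref{Eq:potential} applies for all large $m$. It bounds
the even number $U_{m+1}-U_m$ by $2K+1$, and hence by $2K$. Therefore
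$t_m\le U_m/2\le Km+O(1)$, and $W(N)\ge N/K-O(1)$.

\emph{The evader.} Let $d=2K-2$. We may assume $K\ge2$. We show that the
schedule with windows $(iK,(i+1)K]$ and allowance $1$ is safe.
Theorem~\ref{T:reduction}(b) then gives $W(N)\le N/K+O(1)$.

Call a word of length $K$ with at most one zero a \emph{block}. There are $K+1$
blocks. Given a guess set $G$, call a word $\tau$ of length $iK$ \emph{good} if
$\tau w$ respects $G$ for at least $K$ blocks $w$. We claim that a good $\tau$
can be extended by a block to a good word.

In round $(i+1)K+r$ with $1\le r\le K-1$, no result beyond the first $iK$ is
visible. So for each such $r$, at most one guess of length $(i+1)K+r-1$ extends
$\tau$. This makes at most $K-1$ guesses. Hence there is a block $w$ such that
$\tau w$ respects $G$ and none of these guesses extends $\tau w$.

In round $(i+2)K$ only $iK+1$ results are visible, so at most one guess of
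length $(i+2)K-1$ extends $\tau w$. That guess is broken by at most one word
$\tau ww'$ with $w'$ a block. So $\tau w$ is good, as claimed.

Given $\sigma$, pad it to a word $\tau$ of length $iK$ and take $n_0=(i+1)K$. If
all guesses have length at least $n_0$, then $\tau$ is good. Applying the claim
repeatedly yields the required infinite extension.
\end{proof}

It remains to see what the evader can secure when it is the one that must
commit first.

\begin{lemma}\label{L:maxmin}
For every finite delay, $\maxmin\left(\Sigma^0_1[d],\Sigma^0_1\right)=0$.
\end{lemma}

\begin{proof}
It suffices to find, for any evaders $E_1,\ldots,E_k$, a pursuer whose play
against each of them ends in zeros. Suppose by induction that $P$ does this for
$E_1,\ldots,E_{k-1}$. If its play against $E_k$ is one of the earlier plays, we
are done. Otherwise, choose a nonempty prefix $\rho$ of that play which none of
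the earlier plays has, and let $\sigma$ be its prefix of length $F(|\rho|)-1$.

Redefine $P$ on the words $\tau$ for which $\tau^-$ extends $\rho$, by letting
\[
\tau\in P\iff \sigma0^{|\tau|-|\sigma|}\in E_k.
\]
The new language is in $\Sigma^0_1[d]$ and leaves the earlier plays unchanged.
Only words of length at least $|\sigma|$ are affected, so the play against $E_k$
becomes $\sigma000\ldots$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
By Lemma~\ref{L:constant}, one pursuer ensures $S\le1-1/K$ against every evader.
By the same lemma, against any mixed pursuer and for any $\epsilon>0$, some
evader has $\mathbb{E}[S]\ge(1-\epsilon)(1-1/K)$. This gives the value of
$\minmax$, and Lemma~\ref{L:maxmin} gives that of $\maxmin$.

For $d\ge2$ the two differ, so there is no equilibrium. For $d\le1$ the pursuer
of Lemma~\ref{L:constant} ensures $S=0$, and it forms an equilibrium with any
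evader.
\end{proof}

In the terminology of \cite{BD}, $\Sigma^0_1$ remains adversarially learnable
with a delay of one round, but not with a delay of two.

\section{Growing delay}\label{S:growing}

Rule \eqref{Eq:rule} remains asymptotically optimal for every unbounded concave
delay.

\begin{thm}\label{T:concave}
Let $f\colon[0,\infty)\to[0,\infty)$ be concave, nondecreasing and unbounded,
and suppose that $d(t)=\lfloor f(t)\rfloor$ is computable. The pursuer's
guarantee is $(2+o(1))\Lambda(N)$, where
\[
\Lambda(N)=\int_1^N\frac{\mathrm{d}z}{z\ln\left(1+f(z)/z\right)}.
\]
\end{thm}

\begin{proof}
We first check that $\Lambda$ counts delay periods, in the sense that
\begin{equation}\label{Eq:period}
\Lambda(y)-\Lambda(x)\to1\qquad\text{if $x\to\infty$ and }y=x+(1+o(1))f(x).
\end{equation}
By concavity, $f(z)/z$ is nonincreasing. Let $c$ be its limit. If $c>0$, then
$y/x\to1+c$ and the integrand is $(1+o(1))/(z\ln(1+c))$. If $c=0$, then
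$y/x\to1$ and $f(x)\le f(z)\le f(x)y/x$ on $[x,y]$, so the integrand there is
$(1+o(1))/f(x)$. Either way, \eqref{Eq:period} follows.

\emph{The pursuer.} Use rule \eqref{Eq:rule}, and put $u_m=U_m/2$. Recall that
$(t_m+t_{m+1})/2\le u_m$. For large $m$, two applications of
\eqref{Eq:potential}, followed by concavity and monotonicity, give
\[
u_{m+2}\le u_m+\frac{f(t_m)+f(t_{m+1})}{2}+2\le u_m+f(u_m)+2.
\]
By \eqref{Eq:period}, $\Lambda(u_{m+2})\le\Lambda(u_m)+1+o(1)$. Hence
$\Lambda(t_m)\le\Lambda(u_m)\le m/2+o(m)$, and $W(N)\ge(2-o(1))\Lambda(N)$.

\emph{The evader.} Let $\ell(x)=\lceil2\sqrt{d(x)}\,\rceil$, so that
$\binom{\ell(x)}{2}>d(x)$ whenever $d(x)\ge2$. Starting from a large $x_0$, put
\[
y_i=x_i+\ell(x_i),\qquad x_{i+1}=x_i+d(x_i)-\ell\bigl(x_i+d(x_i)\bigr).
\]
Since $f(z)/z$ is nonincreasing, $d(x+d(x))=O(d(x))$. So, for $x_0$ large
enough, $y_i\le x_{i+1}$ and $x_{i+1}=x_i+(1+o(1))f(x_i)$. Since $\ell$ is
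nondecreasing, we also have $y_{i+1}\le x_i+d(x_i)$.

Take the schedule with windows $(x_i,y_i]$ and allowance $2$. By
\eqref{Eq:period}, a sequence that eventually obeys it has
$W(N)\le(2+o(1))\Lambda(N)$. It remains to prove that the schedule is safe.

Given a guess set $G$, call a word $\tau$ of length $x_i$ \emph{clean} if it
respects $G$ and no guess shorter than $y_i$ extends it. Let $\tau$ be clean. Up
to round $y_{i+1}$, no result beyond the first $x_i$ is visible. So for each
length in $[y_i,y_{i+1})$, at most one guess of that length extends $\tau$. This
makes at most $d(x_i)$ guesses. Hence there is a word $w$ of length $\ell(x_i)$,
with exactly two zeros, such that none of them extends $\tau w$. The word
$\tau w1^{x_{i+1}-y_i}$ is then clean.

Given $\sigma$, pad it to some length $x_i$ and take $n_0=y_i$. The padded word
is clean, and repeating the step above gives the required extension.
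\end{proof}

\begin{cor}
For rational $0<\alpha<1$ and $d(t)=\lfloor t^\alpha\rfloor$, the guarantee is
$(2+o(1))N^{1-\alpha}/(1-\alpha)$. For rational $c>0$ and
$d(t)=\lfloor ct\rfloor$, it is $(2+o(1))\log N/\log(1+c)$.
\end{cor}

Two losses per period were enough for the evader because they can be placed in
more ways than the pursuer has rounds in which to guess. When the delay grows
fast enough, this is no longer so.

Let $\varphi_k$ be the positive root of $x^k=x^{k-1}+\cdots+x+1$, the
$k$-bonacci constant. Thus $\varphi_1=1$, $\varphi_2$ is the golden ratio, and
$\varphi_k$ increases to $2$.

\begin{thm}\label{T:power}
Let $\beta>1$ be rational and let $d(t)=\lfloor t^\beta\rfloor$. Let $k$ be the
largest integer with $\varphi_k^{\,k}\le\beta$, and put
\[
q=\max\left\{\varphi_k,\;\beta^{1/(k+1)}\right\}.
\]
The pursuer's guarantee is $(1+o(1))\log\log N/\log q$.
\end{thm}

As $\beta$ grows, $q$ alternately rises and stays level:
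\begin{center}
\begin{tabular}{c|ccccc}
$\beta$ & $(1,\varphi_2^2]$ & $[\varphi_2^2,\varphi_2^3]$
& $[\varphi_2^3,\varphi_3^3]$ & $[\varphi_3^3,\varphi_3^4]$ & $\cdots$\\[2pt]
\hline
$q$ & $\beta^{1/2}$ & $\varphi_2$ & $\beta^{1/3}$ & $\varphi_3$ & $\cdots$
\end{tabular}
\end{center}
It takes $(1+o(1))\log\log N/\log\beta$ consecutive delay periods to reach round
$N$. So a period is worth two wins if $\beta\le\varphi_2^2=(3+\sqrt5)/2$, and
strictly more otherwise.

For the evader's side we use a random construction, which will also serve in
the next section.

\begin{lemma}\label{L:random}
Fix any delay, finite or infinite. Let $(a_i)$ be a computable increasing
sequence of positive integers, and let $I_i=(2^{a_i},2^{a_i+1}]$. Let $H_i$ be
the sum of $a_l$ over those $l\le i$ for which no result from $I_l$ is visible
in round $2^{a_{i+1}+1}$. If
\[
\sum_i2^{a_{i+1}-H_i}<\infty,
\]
then the schedule with windows $I_i$ and allowance $1$ is safe.
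\end{lemma}

\begin{proof}
Extend $\sigma$ at random. Place one zero, uniformly and independently, in each
window that lies wholly beyond $\sigma$, and put ones elsewhere. Let $c$ be the
sum of $a_l$ over the finitely many other windows.

Let $2^{a_i+1}<n\le2^{a_{i+1}+1}$. The windows counted in $H_i$ lie within
$\Delta_{n-1}$, and their contents are independent of its view. A guess set $G$
has at most one word with that view. So $\Delta_{n-1}\in G$ with probability at
most $2^{c-H_i}$.

The sum of these bounds over $n$ converges and does not involve $G$. Choose
$n_0\ge\max\{|\sigma|,\max I_1\}$ so that the sum over $n>n_0$ is below $1$,
where $I_1$ denotes the first window. If all guesses have length at least $n_0$,
then with positive probability no prefix of the extension lies in $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:power}]
\emph{The pursuer.} We use a rule in which the deadline itself encodes the last
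$k$ events. Let $\lambda_m$ be the list of pairs $(t_i,\delta_{t_i})$ with
$\max\{1,m-k+1\}\le i\le m$. Using the Elias code for the integers \cite{Elias},
fix a computable prefix-free code for lists of at most $k$ such pairs, in which
the codeword of $\lambda_m$ has length
\[
c_m\le\sum_i\bigl(\log t_i+2\log\log(2t_i)\bigr)+O(1),
\]
the sum being over the listed $i$. Put $t_i=0$ for $i<0$. Let $D_m$ be the least
integer that is at least $\max\{F(t_{m-k}),t_m+1\}$ and whose $c_m$ lowest
binary digits, read from the least significant, spell this codeword.

The guesses of this rule form a guess set. The round number $D_m$ determines
$\lambda_m$, because the code is prefix-free. The visible results include the
first $t_{m-k}$. Every later bit of the guess is either listed in $\lambda_m$ or
equal to $1$. So the view determines the guess.

We have $t_{m+1}\le D_m\le F(t_{m-k})+t_m+1+2^{c_m}$. Writing $z_m=\log t_m$,
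which tends to infinity, we obtain
\[
z_{m+1}\le(1+o(1))\max\{\beta z_{m-k},\;z_m+\cdots+z_{m-k+1}\}.
\]
For any $r>q$, both $\beta r^{-(k+1)}$ and $r^{-1}+\cdots+r^{-k}$ are less than
$1$. By induction, $z_m=O(r^m)$. As this holds for all $r>q$, we have
$\log\log t_m\le(1+o(1))\,m\log q$. The pursuer of
Theorem~\ref{T:reduction}(a) wins at all but finitely many events, which gives
the lower bound on $W(N)$.

\emph{The evader.} Let $j=k$ if $q=\varphi_k$, and $j=k+1$ otherwise. By the
choice of $k$, in both cases $q^j\le\beta$ and $1<q\le\varphi_j$.

Apply Lemma~\ref{L:random} with $a_i=\lceil q^i/i\rceil$, starting from an index
beyond which this sequence increases. It is computable because $q$ is algebraic.
For large $i$,
\[
\beta a_{i-j+1}\ge q^{i+1}/i\ge a_{i+1}+1.
\]
Since $F(t)>t^\beta$, the windows $I_{i-j+1},\ldots,I_i$ are all invisible in
round $2^{a_{i+1}+1}$. Using $q\le\varphi_j$, we get
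\[
H_i\ge\frac{q^i+\cdots+q^{i-j+1}}{i}\ge\frac{q^{i+1}}{i},
\qquad\text{and so}\qquad
a_{i+1}-H_i\le1-\frac{q^{i+1}}{i(i+1)}.
\]
The schedule is therefore safe. It has $(1+o(1))\log\log N/\log q$ windows that
begin by round $N$, and Theorem~\ref{T:reduction}(b) completes the proof.
\end{proof}

\section{Infinite delay}\label{S:infinite}

As $\beta\to\infty$, the number $q$ tends to $2$. At the limit we can determine
the guarantee up to an additive constant.

\begin{thm}\label{T:blind}
For $d=\infty$, the pursuer's guarantee is $\log\log N+O(1)$.
\end{thm}

\begin{proof}
\emph{The pursuer.} Theorem~\ref{T:reduction}(a) is not available, because this
pursuer cannot see a hypothesis fail. Instead, it reserves for the hypothesis
$L_e$ the rounds in $R_e=\{n:n\equiv2^e\pmod{2^{e+1}}\}$. These sets are
disjoint.

Fix $e$ and put $c=2^{e+1}$. We construct a set of guesses $G_e$, finite sets of
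words $X_m$ and integers $B_m$, so that the words in $X_m$ have exactly $m$
zeros and length at most $B_{m-1}$. Let $X_0$ contain only the empty word, and
let $B_{-1}=0$.

Given $X_m$, assign to its members, one each, the first $|X_m|$ elements of
$R_e$ beyond $B_{m-1}$, and let $B_m$ be the largest of these. If $\rho\in X_m$
is assigned $D$, put $\rho1^{D-|\rho|-1}$ into $G_e$, and put every word
$\rho1^i0$ of length at most $D$ into $X_{m+1}$.

We have $|X_{m+1}|\le|X_m|B_m\le B_m^2$, and so
$B_{m+1}\le B_m+cB_m^2\le2cB_m^2$. Hence $2cB_m\le(2cB_0)^{2^m}$, which gives
$\log\log B_m\le m+O(1)$.

The construction is effective in $e$, and the sets $G_e$ together contain at
most one word of each length. Let $\tau\in P$ if, for some $e$, the set
$G_e\cap L_e$ has a word of length $|\tau|$. Then $P\in\Sigma^0_1[\infty]$, and
$P$ agrees with $L_e$ on $G_e$. So its play against $L_e$ respects $G_e$. By
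induction, that play has a prefix in every $X_m$. Thus $W(B_{m-1})\ge m$, and
$W(N)\ge\log\log N-O(1)$.

\emph{The evader.} Apply Lemma~\ref{L:random} with $a_i=2^i+1$ for $i\ge1$.
Nothing is visible, so $H_i=2^{i+1}+i-2$ and $a_{i+1}-H_i=3-i$. The schedule is
safe, and $\log\log N+O(1)$ of its windows begin by round $N$. Now apply
Theorem~\ref{T:reduction}(b).
\end{proof}

This has a consequence for conventional learning in the sense of \cite{BD}.
There, a learner with immediate feedback tries to match a nonadaptive language,
and it errs in the rounds whose result is $1$.

\begin{cor}\label{C:learning}
For every nonadaptive $\Pi^0_1$ language, some R.E.\ learner makes at most
$\log\log N+O(1)$ errors in the first $N$ rounds. There is a nonadaptive
$\Pi^0_1$ language on which every R.E.\ learner makes at least
$\log\log N-O(1)$.
\end{cor}

\begin{proof}
Given a learner $Q$ and a nonadaptive $\Pi^0_1$ language $X$, let $P$ be the
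complement of $X$, and let $E$ consist of the bitwise negations of the words in
$Q$. These maps are bijections onto $\Sigma^0_1[\infty]$ and $\Sigma^0_1$,
respectively. By induction on the rounds, the play of $P$ against $E$ is the
bitwise negation of the play of $Q$ against $X$. So the errors of $Q$ are the
wins of $P$, and Theorem~\ref{T:blind} applies.
\end{proof}

The learner in this corollary depends on the language. By comparison,
\cite[Theorem~4]{BD} gives $o(N)$ errors with probability close to $1$, using a
mixed strategy that does not depend on the language.

Every proof in this paper goes through unchanged if both players are given the
same oracle. For $i>0$, the $\Sigma^0_i$ languages are those that are R.E.\ in
the $(i-1)$st Turing jump. Hence:

\begin{cor}
Theorems~\ref{T:main}--\ref{T:blind} and Corollary~\ref{C:learning} hold with
$\Sigma^0_i$ and $\Pi^0_i$ in place of $\Sigma^0_1$ and $\Pi^0_1$, for every
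$i>0$.
\end{cor}

\section{Conclusions and further research}

Under delay, the pursuer's advantage in the IMP game amounts to one guess per
round at the unseen history. We have computed what this is worth in three
settings.
\begin{description}
\item[Constant delay.] It is worth one round in every $\lfloor d/2\rfloor+1$.
Adversarial learnability and Nash equilibria both disappear at $d=2$.
\item[Growing delay.] It is worth two wins per delay period for unbounded
concave delays, and for delays $t^\beta$ with $\beta\le\varphi_2^2$. For larger
$\beta$ the rate is governed by the $k$-bonacci constants.
\item[Infinite delay.] It is worth $\log\log N+O(1)$ wins in $N$ rounds.
\end{description}

Two questions remain open. First, Algorithm~\ref{A:evader} needs the evader to
see the whole history. If the evader has a delay of its own, shorter than the
pursuer's, then one enumeration changes its bit on several branches of the
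search at once. We do not know the $\minmax$ value as a function of both delays.
Second, we do not know whether a single mixed strategy can attain the bound of
Corollary~\ref{C:learning}, with probability close to $1$, on every $\Pi^0_1$
language.

\end{document}
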